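# The Critical Discount Factor for Asymptotically Linear Stochastic Systems with Jumps and Fading Observations on Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the partially observed control model of Zheng and Shi, the observation drift is damped by $e^{-\beta t/2}$, where $\beta$ is the discount factor of the cost. We ask how large $\beta$ must be for some control to have finite quadratic cost. The state is an asymptotically linear jump diffusion with an unobserved additive noise. Its linear flow is invertible and irreducible, with moment Lyapunov exponents $\Lambda(p)$ and almost sure exponent $\lambda$. For a bounded sensor the threshold is $\Lambda(2)^+$, as for a constant control. Suppose instead that the sensor is asymptotic to an injective homogeneous map of degree $\theta$ and that the fully observed system is mean-square stabilizable. Then the threshold is $2\lambda^+$ for $\theta=1$, and it is $0$ for $\theta>1$ with uncorrelated noises. For $0<\theta<1$, with at most one value of $\theta$ excluded, it is given by an explicit formula in $\Lambda$. Finiteness at the threshold itself is not decided.

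## 1 Introduction

Exponential weights are the usual way to make a stochastic control problem on infinite horizon well posed. Peng and Shi [15] solved infinite horizon forward-backward stochastic differential equations, and Yu [18] added random jumps. Maslowski and Veverka [12] and Orrieri and Veverka [14] proved maximum principles for discounted costs. Zheng and Shi [19] treated partially observed forward-backward systems with jumps. To apply Girsanov's theorem on $[0,\infty)$, they introduced the observation equation
$$d\xi_t=e^{-\beta t/2}h(x_t,u_t)\,dt+d\tilde W_t,\tag{1.1}$$
where $h$ is bounded and $\beta$ is the discount factor, which they take large enough.

Exact limits of feedback have been studied in other models. Athans et al. [2] found the threshold for mean-square stabilization with random parameters, and Jia et al. [9] recently bounded the optimal stabilizing rate. Both assume full observation. Under limited information, Nair and Evans [13] obtained the minimal data rate, and Sahai and Mitter [17] related moment stability to channel reliability. Multiplicative noise was considered in the actuator by Ranade and Sahai [16], in the sensor by Ding et al. [6], and in a rate-limited plant by Kostina et al. [10]. Li et al. [11] gave information-rate conditions for noiseless linear plants with a fixed nonlinear sensor.

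Equation (1.1) raises a different question. Increasing $\beta$ makes the cost more tolerant of growth, but it also makes the observation fade faster. *How large must $\beta$ be, and can feedback lower this requirement?* We know of no earlier treatment. We study it for the running cost $|x|^2+|u|^2$ and for multidimensional systems satisfying (A1)–(A3) below, which require asymptotic linearity, an unobserved additive noise, and an invertible, irreducible linear flow. The control may enter the drift, diffusion and jump coefficients. There are three contributions.

(1) We give a lower bound on $\beta$, valid for every control, when the observation fades at an arbitrary exponential rate and $|h|\le C(1+|x|)^\theta$. Bounded correlated noise is allowed if $\theta\le1$ and $h$ is Lipschitz. See Theorem 3.1.

(2) We show that the bound is sharp when $h$ is asymptotic to an injective homogeneous map and the fully observed system is stabilizable. The control acts only when the state has become visible. See Theorem 3.2.

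(3) For (1.1), these results give the critical discount factor, with at most one exceptional $\theta\in(0,1)$. It passes from the mean-square exponent at $\theta=0$ to twice the almost sure exponent at $\theta=1$, when these are positive. See Theorem 3.3.

Section 2 states the problem, Section 3 proves the results, and Section 4 compares them with earlier work. The technical estimates are proved in the Appendix.

## 2 Problem formulation and preliminaries

Let $(\Omega,\mathcal F,\mathbb P)$ carry Brownian motions $W=(W^0,\dots,W^d)$ and $\xi\in\mathbb R^m$, and a Poisson random measure $N$ with finite intensity $\nu$ on a Polish space $\mathcal E$, all independent. Let $(\mathcal F_t)$ be their augmented filtration and $\tilde N$ the compensated measure. A subscript $t$ on an expectation or probability means conditioning on $\mathcal F_t$. Constants $C$ may change from line to line.

We separate the fading rate $\alpha>0$ from the discount factor $\beta>0$ and put $\kappa_t=e^{-\alpha t/2}$. The system is
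$$
\begin{aligned}
dx_t&=b(x_t,u_t)dt+\sum_{i=0}^d\sigma_i(x_t,u_t)dW^i_t+\tilde\sigma(x_t,u_t)d\tilde W_t+\int_{\mathcal E}l(x_{t-},u_t,e)\tilde N(de,dt),\\
d\xi_t&=\kappa_th(x_t,u_t)dt+d\tilde W_t .
\end{aligned}\tag{2.1}
$$
Here $x_0\in\mathbb R^n$ is fixed and $u$ takes values in a nonempty Borel subset $U$ of a Euclidean space. We fix a point $u^0\in U$.

**(A1)** The maps $b,\sigma_i,\tilde\sigma,l$ are Borel. They are Lipschitz and of linear growth in $(x,u)$, uniformly in $e$. The map $\tilde\sigma$ is bounded, and $\sigma_0$ is a nonzero constant vector.

**(A2)** There are matrices $A,\Sigma_1,\dots,\Sigma_d$ and a Borel matrix function $L(e)$, with $L$ and $(I+L)^{-1}$ bounded, such that the following holds. For each $\epsilon>0$ there is $C_\epsilon$ for which the three vectors
$$b(x',u)-b(x,u)-A(x'-x),\qquad \sigma_i(x',u)-\sigma_i(x,u)-\Sigma_i(x'-x),$$
$$l(x',u,e)-l(x,u,e)-L(e)(x'-x)$$
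have norm at most $\epsilon|x'-x|+C_\epsilon$, for all $x,x',u,e$ and $1\le i\le d$.

Let $\Phi_{s,t}$ be the flow of
$$dy_t=Ay_tdt+\sum_{i=1}^d\Sigma_iy_tdW_t^i+\int_{\mathcal E}L(e)y_{t-}\tilde N(de,dt),$$
and write $\Phi_t=\Phi_{0,t}$. The next assumption holds automatically when $n=1$.

**(A3)** No subspace other than $\{0\}$ and $\mathbb R^n$ is almost surely invariant under $\Phi_1$.

We use two assumptions on the sensor.

**(H1)** The map $h$ is Borel and $|h(x,u)|\le C(1+|x|)^\theta$, where $\theta\ge0$. If $\tilde\sigma\not\equiv0$, then $\theta\le1$ and $h$ is Lipschitz in $x$, uniformly in $u$.

**(H2)** We have $\theta>0$ and $\sup_u|h(x,u)-h_\infty(x)|=o(|x|^\theta)$ as $|x|\to\infty$. Here $h_\infty$ is continuous, injective and positively homogeneous of degree $\theta$.

As in [19], we interpret (2.1) by the reference probability method. Let $u$ be $\mathcal F^\xi$-predictable with locally square integrable paths. Substituting $d\tilde W=d\xi-\kappa h\,dt$ gives, under (A1) and (H1), a state equation with locally Lipschitz coefficients of linear growth. It has a unique strong solution under $\mathbb P$. Put
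$$\mathcal Z_t=\exp\Big\{\int_0^t\kappa_sh(x_s,u_s)\cdot d\xi_s-\frac12\int_0^t\kappa_s^2|h(x_s,u_s)|^2ds\Big\}.$$

**Definition 2.1.** The control $u$ is *admissible* if $\mathcal Z$ is a martingale. We then define $d\bar{\mathbb P}=\mathcal Z_t\,d\mathbb P$ on each $\mathcal F_t$, and
$$J(u)=\int_0^\infty e^{-\beta t}\,\bar{\mathbb E}\big[|x_t|^2+|u_t|^2\big]dt,\qquad V(\alpha,\beta)=\inf_{u\text{ admissible}}J(u).$$

Under $\bar{\mathbb P}$, the process $(W,\tilde W)$ is a Brownian motion and $N$ keeps its intensity.

**Remark 2.1.** Suppose that $u$ is constant and $\mathcal F_s^\xi$-measurable on each cell $(s,s']$ of a deterministic, locally finite partition. Then $u$ is admissible. Indeed, let $\tau_k$ be the first time from $s$ on at which $|x|\ge k$. Under the density $\mathcal Z_{s'\wedge\tau_k}/\mathcal Z_s$, the usual moment bound for (2.1) shows that $\{\tau_k\le s'\}$ has conditional probability at most $C(1+|x_s|^2+|u_{s'}|^2)/k^2$. Hence $\mathbb E_s[\mathcal Z_{s'}\mathbf 1_{\{\tau_k>s'\}}]\to\mathcal Z_s$.

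Both $\Phi_t$ and $\Phi_t^{-1}$ solve linear equations with bounded coefficients, so they have all moments. By subadditivity, the limits
$$\Lambda(p)=\lim_{t\to\infty}\frac1t\log\mathbb E\|\Phi_t\|^p\quad(p>0),\qquad \lambda=\lim_{t\to\infty}\frac1t\mathbb E\log\|\Phi_t\|$$
exist, are finite, and equal the corresponding infima over $t$. The function $\Lambda$ is convex, hence continuous, and $\Lambda(p)/p$ is nondecreasing. Interchanging infima gives $\lambda=\inf_{p>0}\Lambda(p)/p$; compare Arnold [1].

For $\theta>0$, define
$$\rho=\frac{\alpha}{2\theta},\qquad \chi(\rho)=\inf_{0<p\le2}\big\{\Lambda(p)^++(2-p)\rho\big\}.\tag{2.2}$$

**Remark 2.2.** The signal in (2.1) dominates the noise only when $|x_t|\gg e^{\rho t}$. One therefore expects the best control to cut the state off at this level. The inequality $\min\{|x|,e^{\rho t}\}^2\le|x|^pe^{(2-p)\rho t}$ then suggests (2.2).

**Definition 2.2.** A Lipschitz map $F:\mathbb R^n\to U$ has *rate* $\gamma>0$ if the fully observed system with $u_t=F(x_{t-})$ satisfies
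$$\bar{\mathbb E}|x_t|^2\le C_Fe^{\gamma t}(1+|x_0|^2)\qquad\text{for all }t\text{ and }x_0.$$
Let $\Gamma$ be the infimum of the rates of all such maps. In particular, $\Gamma=0$ if the system is mean-square stabilizable, in the sense that this bound holds with $\gamma=0$ for some $F$.

## 3 The critical discount factor

### 3.1 Estimates for nearly linear processes

For $K>0$, write $\langle y\rangle=(K^2+|y|^2)^{1/2}$. Call a process $Y$ *$(\epsilon,K)$-linear* if
$$dY_t=(AY_t+a_t)dt+\sum_{i=1}^d\Sigma_iY_tdW^i_t+c_t\,d\mathbf W_t+\int_{\mathcal E}\big(L(e)Y_{t-}+g_t(e)\big)\tilde N(de,dt),$$
with predictable remainders satisfying $|a_t|+|c_t|+|g_t(e)|\le\epsilon\langle Y_{t-}\rangle$. Here $\mathbf W$ is $(W,\xi)$ or $(W,\tilde W)$, whichever is a Brownian motion under the probability in use. The estimates for $Y$ below refer to that probability.

**Lemma 3.1.** *Let (A1), (A2) and (H1) hold. There are $\epsilon_0\in(0,1]$ and constants $C_T$, independent of $\epsilon,K,t$, such that every $(\epsilon,K)$-linear process with $\epsilon\le\epsilon_0$ satisfies*
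$$\mathbb E_t|Y_{t+T}-\Phi_{t,t+T}Y_t|^2\le C_T\epsilon^2\langle Y_t\rangle^2,\qquad \mathbb E_t\langle Y_{t+T}\rangle^{-1}\le C_T\langle Y_t\rangle^{-1}.\tag{3.1}$$
*Moreover, let $0<p\le2$ and $a>\Lambda(p)^+$. For all large $T$, if $u=u^0$ on $(t,t+T]$, then*
$$\bar{\mathbb E}_t|x_{t+T}|^p\le3e^{aT}|x_t|^p+C_T.\tag{3.2}$$

**Lemma 3.2.** *Let (A1)–(A3) and (H1) hold, with $\theta>0$.*

*(i) If $\beta<\chi(\rho)$, there are an integer $T\ge1$ and numbers $v,w,H>0$, $s\in(0,1)$, $\epsilon\in(0,\epsilon_0]$ with*
$$w<\min\{sv,\rho\},\qquad \beta+sH<2w,\tag{3.3}$$
*such that, for any $K$, every $(\epsilon,K)$-linear process satisfies*
$$\mathbb P_t\big(|Y_{t+T}|\ge e^{vT}|Y_t|\big)\ge e^{-HT}\quad\text{on }\{|Y_t|\ge K\}.\tag{3.4}$$

*(ii) If $0<v<\lambda$, there are $T,q>0$ and $\epsilon\in(0,\epsilon_0]$ such that, for any $K$, every $(\epsilon,K)$-linear process satisfies*
$$\mathbb E_t\langle Y_{t+T}\rangle^{-q}\le e^{-qvT}\langle Y_t\rangle^{-q}\quad\text{on }\{|Y_t|\ge K/\epsilon\}.\tag{3.5}$$

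Both lemmas are proved in the Appendix.

### 3.2 Infinite cost

We compare two trajectories that share the same observation, and hence the same control. Fix an admissible $u$, a time $S\ge0$ and $w\in(0,\rho]$. Put $d\mathbb P^S=\mathcal Z_S\,d\mathbb P$ and
$$\tau=\inf\Big\{t\ge S:\ |x_t|>e^{wt}\ \text{ or }\int_S^t\kappa_r^2|h(x_r,u_r)|^2dr>1\Big\}.$$
Under $\mathbb P^S$, the increments of $(W,\xi,N)$ after $S$ keep their law and are independent of $\mathcal F_S$.

**Lemma 3.3.** *Let (A1), (A2) and (H1) hold with $\theta>0$, and let $\epsilon\in(0,\epsilon_0]$. There are $K>0$ and $\delta\in(0,1]$, independent of $S$, with the following property. For each $D\ge K$ there are a process $\Delta$ and a stopping time $\hat\tau\ge S$ such that:*

*(a) $\Delta$ is $(\epsilon,K)$-linear on $[S+\delta,\infty)$ under $\mathbb P^S$, and $\mathbb P^S(|\Delta_{S+\delta}|\ge D)\ge3/4$;*

*(b) $|\Delta_t|\le2e^{wt}$ for $S\le t<\hat\tau$;*

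*(c) for each $r>1$ there is $C$, independent of $S$, such that $\mathbb P^S(\hat\tau\in I)\le C\,\bar{\mathbb P}(\tau\in I)^{1/r}$ for all bounded intervals $I\subset[S,\infty)$.*

*Proof.* Put $M=2D/(\delta|\sigma_0|)$, with $\delta$ chosen below. Let $x'$ solve the state equation under $\mathbb P$ with the same $u$ and the same noises, except that $W^0_t$ is replaced by $W^0_t+M\min\{(t-S)^+,\delta\}$. Define $\tau'$ from $x'$ as $\tau$ was defined from $x$, and let $\hat\tau=\tau\wedge\tau'$.

Since $w\le\rho$, the terms $\kappa\tilde\sigma h$ of both equations are bounded on $[S,\hat\tau)$ by a constant independent of $S,D,\delta$. Together with (A2) and the boundedness of $\tilde\sigma$, this shows that on $[S,\hat\tau]$ the difference $x'-x$ solves an $(\epsilon,K)$-linear equation with the extra drift $M\sigma_0\mathbf 1_{[S,S+\delta]}$. The number $K$ does not depend on $S,D,\delta$. Let $\Delta$ solve this equation with $\Delta_S=0$ and with the remainders set to zero after $\hat\tau$. Then $\Delta=x'-x$ on $[S,\hat\tau]$, which gives (b).

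Apart from the extra drift, the coefficients of $\Delta$ are bounded by $C\langle\Delta\rangle$. Gronwall's inequality gives $\mathbb E^S\langle\Delta_t\rangle^2\le CD^2$ on $[S,S+\delta]$. Therefore
$$\mathbb E^S|\Delta_{S+\delta}-M\delta\sigma_0|^2\le C\delta D^2,$$
with $C$ independent of $S,D,\delta$. As $|M\delta\sigma_0|=2D$, choosing $\delta\le1/(4C)$ gives (a).

For (c), let $t$ be the right endpoint of $I$ and put $R=\mathcal Z_{\tau\wedge t}/\mathcal Z_S$. This is the stochastic exponential of a continuous martingale with quadratic variation at most $1$, so $\mathbb E^SR^{-k}\le e^{k(k+1)/2}$ for $k>0$. By optional stopping, $\bar{\mathbb P}(\tau\in I)=\mathbb E^S[R\mathbf 1_{\{\tau\in I\}}]$. Hölder's inequality yields
$$\mathbb P^S(\tau\in I)\le C\,\bar{\mathbb P}(\tau\in I)^{1/\sqrt r}.$$
The shift of $W^0$ changes neither $u$ nor $\mathcal Z_S$. By strong uniqueness, the Cameron–Martin formula and Hölder's inequality,
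$$\mathbb P^S(\tau'\in I)=\mathbb E^S\Big[e^{M(W^0_{S+\delta}-W^0_S)-M^2\delta/2}\mathbf 1_{\{\tau\in I\}}\Big]\le C\,\mathbb P^S(\tau\in I)^{1/\sqrt r}.$$
Since $\{\hat\tau\in I\}\subset\{\tau\in I\}\cup\{\tau'\in I\}$, (c) follows. ∎

**Theorem 3.1.** *Let (A1)–(A3) and (H1) hold with $\theta>0$. Then $V(\alpha,\beta)=\infty$ in each of the following cases:*

*(i) $\beta<\chi(\rho)$;*

*(ii) $\theta=1$ and $\alpha=\beta<2\lambda$.*

*Proof.* Suppose that $J(u)<\infty$. For $k\ge1$ and $t\in[k-1,k]$, Doob's inequality gives
$$\bar{\mathbb E}\sup_{[k,k+1]}|x|^2\le C\,\bar{\mathbb E}|x_t|^2+C\,\bar{\mathbb E}\int_{k-1}^{k+1}(1+|x_r|^2+|u_r|^2)dr.$$
Integrating in $t$ and summing, we obtain
$$\sum_{k\ge1}e^{-\beta k}\,\bar{\mathbb E}\sup_{[k,k+1]}|x|^2<\infty.\tag{3.6}$$

(i) Take the parameters from Lemma 3.2(i), and choose $r>1$ such that $\mu:=(2w-\beta)/r>sH$. For a large integer $k$, put
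$$t_j=(s^{-1}-1)kT+jT,\qquad 0\le j\le k.$$
Thus $t_0=(1-s)t_k$ and $kT=st_k$. Apply Lemma 3.3 with $D=K$ and $S=t_0-\delta$.

For large $k$,
$$\int_S^\tau\kappa_t^2|h(x_t,u_t)|^2dt\le C\int_S^\infty e^{-2\theta(\rho-w)t}dt<1.$$
Hence $|x_\tau|\ge e^{w\tau}$ whenever $\tau<\infty$. By (3.6), Markov's inequality and Lemma 3.3(c),
$$\mathbb P^S(t_j-T\le\hat\tau\le t_j)\le Ce^{-\mu t_j}.\tag{3.7}$$

Let $G_j$ be the event that $|\Delta_{t_0}|\ge K$ and $|\Delta_{t_i}|\ge e^{vT}|\Delta_{t_{i-1}}|$ for $1\le i\le j$. Put $a_j=\mathbb P^S(G_j\cap\{\hat\tau>t_j\})$. By Lemma 3.3(a), (3.4) and (3.7),
$$a_0\ge\tfrac34-Ce^{-\mu t_0},\qquad a_j\ge e^{-HT}a_{j-1}-Ce^{-\mu t_j}.$$
Consequently
$$e^{HTk}a_k\ge\frac34-C\sum_{j=0}^ke^{HTj-\mu t_j}.$$
The exponent is affine in $j$. Its values at the endpoints are $-\mu(1-s)t_k$ and $-(\mu-sH)t_k$, so the sum tends to zero as $k\to\infty$. Thus $a_k>0$ for large $k$. On the corresponding event,
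$$Ke^{svt_k}\le|\Delta_{t_k}|\le2e^{wt_k}.$$
For large $k$ this contradicts $w<sv$.

(ii) Choose $v\in(\beta/2,\lambda)$ and take $T,q,\epsilon$ from Lemma 3.2(ii). Apply Lemma 3.3 with
$$w=\rho=\beta/2,\qquad D=2^{1/q}K',\qquad K'=K\sqrt{1+\epsilon^{-2}}.$$
Put $t_j=S+\delta+jT$ and $R_j=\big(e^{-vTj}\langle\Delta_{t_j}\rangle/K'\big)^{-q}$.

If $R_j<1$, then $|\Delta_{t_j}|>K/\epsilon$. By (3.5), the sequence $R_j$ stopped on entering $[1,\infty)$ is a nonnegative supermartingale. Also $R_0\le1/2$ with probability at least $3/4$. By the maximal inequality, with probability at least $3/8$ we have $\langle\Delta_{t_j}\rangle>K'e^{vTj}$ for all $j$. Since $v>w$, Lemma 3.3(b) gives
$$\mathbb P^S(\hat\tau<\infty)\ge3/8\qquad\text{for every }S.$$

On the other hand, apply Markov's inequality to both conditions defining $\tau$. For $S\ge1$,
$$\sup_t\bar{\mathbb P}(\tau\le t)\le C\sum_{k\ge\lfloor S\rfloor}e^{-\beta k}\Big(1+\bar{\mathbb E}\sup_{[k,k+1]}|x|^2\Big).$$
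By (3.6) and Lemma 3.3(c), $\mathbb P^S(\hat\tau<\infty)\to0$ as $S\to\infty$. This is a contradiction. ∎

### 3.3 Finite cost and the threshold

Assume (H2). Let $\psi(y)$ be a Borel selection of minimizers of $x\mapsto|h_\infty(x)-y|$. Fix $w>\rho$, a feedback $F$ of rate $\gamma$, an integer $T\ge1$, and a step $\delta$ with $1/\delta\in\mathbb N$.

We define a control on a period $[t,t']$, where $t'=t+\delta+T$. Put $s_i=t+i\delta$ and $I_i=[s_{i-1},s_i]$ for $1\le i\le1+T/\delta$, and let
$$\hat x_i=\psi\left(\frac{\xi_{s_i}-\xi_{s_{i-1}}}{\int_{I_i}\kappa_r\,dr}\right),\qquad G=\{|\hat x_1|\ge e^{wt}\}.$$
On $(s_{i-1},s_i]$, set
$$u=\begin{cases}F(\hat x_{i-1})&\text{if }i\ge2\text{ and }G\text{ occurs},\\ u^0&\text{otherwise.}\end{cases}\tag{3.8}$$

**Lemma 3.4.** *Let (A1), (A2), (H1) and (H2) hold. There is $C_0\ge1$ with the following property. For every $T$ and $\epsilon>0$ there are $\delta,t_*,C$ such that, for $t\ge t_*$ and $X=1+|x_t|$, the rule (3.8) gives*
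$$\bar{\mathbb E}_t\big[|x_{t'}|^2\mathbf 1_G\big]\le C_0e^{\gamma T}X^2,\tag{3.9}$$
$$\bar{\mathbb E}_t\big[|x_{s_1}|^2\mathbf 1_{G^c}\big]\le\min\big\{C_0X^2,\ \epsilon X^2+Ce^{2wt}\big\},\tag{3.10}$$
$$\bar{\mathbb E}_t\int_t^{t'}(|x_r|^2+|u_r|^2)dr\le CX^2.\tag{3.11}$$

The proof is in the Appendix. The measurement errors are of order $e^{\rho t}$, but they do not appear in (3.9), because they enter the system only on $G$.

**Theorem 3.2.** *Let (A1), (A2) and (H1) hold.*

*(i) If $\beta>\Lambda(2)^+$, the constant control $u^0$ has finite cost.*

*(ii) Suppose also that (H2) holds, that $\beta>\Gamma$, and that for some $p\in(0,2]$,*
$$\beta>\max\{\Lambda(p),\,p\Gamma/2\}+(2-p)\rho.$$
*Then $V(\alpha,\beta)<\infty$. In particular, if (H2) holds and $\Gamma=0$, the value is finite for every $\beta>\chi(\rho)$.*

*Proof.* For (i), iterate (3.2) with $p=2$ and $a<\beta$, taking $T$ so large that $3e^{aT}<e^{\beta T}$.

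For (ii), choose a feedback of rate $\gamma$ and numbers $w>\rho$, $a>\max\{\Lambda(p),p\gamma/2\}$, $\iota>0$ such that
$$\gamma+\iota<\beta,\qquad a+\iota+(2-p)w<\beta.$$
Choose $T$ so large that (3.2) holds and $8C_0\le e^{\iota T}$. Under the constant control,
$$\bar{\mathbb E}_t|x_{t+T}|^2\le C_T'(1+|x_t|^2)$$
for some $C_T'$. Apply Lemma 3.4 with $\epsilon=1/C_T'$, and put $t_k=t_*+k(T+\delta)$. Use $u^0$ until $t_0$, and use (3.8) on each period $[t_k,t_{k+1}]$. This control is admissible by Remark 2.1.

Let
$$m_k=\bar{\mathbb E}(1+|x_{t_k}|)^p,\qquad M_k=\bar{\mathbb E}(1+|x_{t_k}|)^2.$$
On $G$, use (3.9) and Jensen's inequality. On $G^c$, use (3.2) from time $s_1$, then Jensen's inequality and the first bound in (3.10). This gives
$$m_{k+1}\le8C_0e^{aT}m_k+C,$$
and hence $m_k\le Ce^{(a+\iota)t_k}$.

The right side of (3.10) is at most $\epsilon X^2+Ce^{(2-p)wt}X^p$. With (3.9) and the choice of $\epsilon$, we obtain
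$$M_{k+1}\le4C_0e^{\gamma T}M_k+Ce^{(2-p)wt_k}m_k.$$
Therefore, for some $c>0$,
$$e^{-\beta t_{k+1}}M_{k+1}\le e^{(\gamma+\iota-\beta)T}e^{-\beta t_k}M_k+Ce^{-ct_k}.$$
Thus $\sum_ke^{-\beta t_k}M_k<\infty$, and (3.11) shows that the cost is finite. ∎

We return to the observation equation (1.1), where $\alpha=\beta$. Define
$$\beta_c(\theta)=\begin{cases}\Lambda(2)^+,&\theta=0,\\[1mm] \displaystyle\inf_{2-2\theta<p\le2}\frac{2\theta\,\Lambda(p)^+}{p-2+2\theta},&0<\theta<1,\\[3mm] 2\lambda^+,&\theta=1,\\[1mm] 0,&\theta>1.\end{cases}\tag{3.12}$$
We can now answer the question of the Introduction.

**Theorem 3.3.** *Let (A1)–(A3) and (H1) hold.*

*(i) Let $0<\beta<\beta_c(\theta)$. If $0<\theta<1$, assume that $\Lambda(2-2\theta)\ne0$. Then $V(\beta,\beta)=\infty$.*

*(ii) Let $\beta>\beta_c(\theta)$. If $\theta>0$, assume (H2) and $\Gamma=0$. Then $V(\beta,\beta)<\infty$.*

*(iii) If $\theta\ge1$ and (H2) holds, then $V(\beta,\beta)<\infty$ for all $\beta>\max\{\beta_c(\theta),\Gamma\}$.*

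*Proof.* For $\theta>0$, put $p_0=2-2\theta$ and
$$f(p)=\Lambda(p)^+-\frac{\beta(p-p_0)}{2\theta}.$$
Then $\chi(\beta/(2\theta))-\beta=\inf_{(0,2]}f$.

(i) For $\theta>1$ there is nothing to prove, and the case $\theta=1$ is Theorem 3.1(ii).

Let $0<\theta<1$. Since $0<\beta<\beta_c$, both $\Lambda$ and $f$ are positive on $(p_0,2]$. By continuity and the assumption, $f(p_0)=\Lambda(p_0)>0$. On $(0,p_0)$ we have $f(p)\ge\beta(p_0-p)/(2\theta)$. Hence $\inf f>0$, and Theorem 3.1(i) applies.

Let $\theta=0$. Then (H1) holds with every exponent in $(0,1]$, so $\rho$ may be taken arbitrarily large. Continuity of $\Lambda$ at $2$ gives $\chi(\rho)\to\Lambda(2)^+$ as $\rho\to\infty$. Again Theorem 3.1(i) applies.

(ii) For $\theta=0$, use Theorem 3.2(i). For $\theta>0$, Theorem 3.2(ii) applies once we find $p\in(0,2]$ with $f(p)<0$. Such a $p$ exists by (3.12) if $\theta<1$, by $\Lambda(p)/p\downarrow\lambda$ as $p\downarrow0$ if $\theta=1$, and by $f(0+)<0$ if $\theta>1$.

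(iii) Take the same $p$. Since $\rho\le\beta/2$ and $\Gamma<\beta$, we also have $p\Gamma/2+(2-p)\rho<\beta$. Apply Theorem 3.2(ii). ∎

**Remark 3.1.** The proviso in (i) excludes at most one $\theta$ with $\beta_c(\theta)>0$, since $2-2\theta$ must then be the largest zero of $\Lambda$ in $(0,2)$. It excludes none if $\lambda>0$.

**Remark 3.2.** Suppose that $\Lambda(2)>0$. By convexity, $\beta_c(\theta)=\Lambda(2)$ exactly when
$$\theta\le\frac{\Lambda(2)}{2\Lambda'(2-)}.$$
Thus an unbounded sensor must grow faster than a definite power before it can lower the threshold.

**Example 3.1.** Let $n=1$ and $U=\mathbb R$, and consider
$$dx_t=(x_t+u_t)dt+x_tdW^1_t+dW_t^0,\qquad h(x)=x(1+x^2)^{(\theta-1)/2}.$$
Here $\Lambda(p)=p(p+1)/2$ and $\lambda=1/2$, and the feedback $F(x)=-2x$ shows that $\Gamma=0$. Minimizing in (3.12), we find the critical discount factor
$$\beta_c(\theta)=\begin{cases}3,&0\le\theta\le3/5,\\ \theta\big(\sqrt{2-2\theta}+\sqrt{3-2\theta}\,\big)^2,&3/5\le\theta\le1,\\ 0,&\theta>1.\end{cases}$$
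It stays constant, then decreases from $3$ to $1$, and then jumps to $0$.

## 4 Comparison with existing results and conclusion

We first compare with Zheng and Shi [19]. Their Theorem 2.1 places the scalar state in a weighted $L^2$ space when $\beta>2\mu_1+L_\sigma^2+L_{\tilde\sigma}^2+L_l^2$, where these are the monotonicity and Lipschitz constants of the coefficients. In dimension one,
$$\Lambda(p)=pA+\frac{p(p-1)}2\sum_{i=1}^d\Sigma_i^2+\int_{\mathcal E}\big(|1+L(e)|^p-1-pL(e)\big)\nu(de).$$
For affine coefficients with $\tilde\sigma=0$, their bound is therefore $\Lambda(2)$. For such systems with an unobserved additive noise and a bounded sensor, Theorem 3.3 shows that no feedback can lower it.

An unbounded sensor can lower it, and the problem then leaves the spaces used in [19]. Let $\tilde\sigma=0$ and $0<\beta<\Lambda(2)$. Theorem 3.3(i), applied with $h\equiv0$, shows that every admissible control satisfies
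$$\mathbb E\int_0^\infty e^{-\beta t}(|x_t|^2+|u_t|^2)dt=\infty$$
under the reference probability. In Example 3.1 with $\theta=1$, this happens for all $1<\beta<3$, although the value is finite.

The cost in [19] also contains backward variables, which do not enter the forward equation. Our lower bounds therefore apply to that cost whenever its running term is at least $c(|x|^2+|u|^2)-C$ with $c>0$ and its initial term is bounded below. We make no finiteness claim for costs that grow in the backward variables.

Next, the conditions in [11, 13] compare a rate of information with the growth of volume. For $\theta\le1$ and $\alpha=\beta$, the relative entropy of $\bar{\mathbb P}$ with respect to $\mathbb P$ on $\mathcal F_t$ is
$$\frac12\,\bar{\mathbb E}\int_0^te^{-\beta r}|h(x_r,u_r)|^2dr\le C(1+J(u)).$$
Every control of finite cost thus works at information rate zero, so that rate cannot distinguish the thresholds in (3.12). Nevertheless, under the assumptions of Theorem 3.3(ii), a sensor of linear growth lowers the threshold from $\Lambda(2)^+$ to $2\lambda^+$.

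Several ingredients come from earlier work. The role of rare events in moment stabilization is central to [16, 17]. Controllers with a normal and an emergency mode appear in [4, 10], where the encoder can be designed. Lemma 3.3 is in the spirit of Le Cam's two-point method. Lemma 3.2 uses the subadditive proof of Cramér's theorem [5, Section 6.1], a probabilistic form of the irreducibility argument of Feng [7], and the theorem of Furstenberg and Kifer [8]. What is new is the exponent (2.2), the threshold (3.12), and the matching bounds over all observation-based controls.

We have not decided the case $\beta=\beta_c$, the exceptional exponent of Remark 3.1, or the exact threshold for general systems with $\theta>0$ and $\Gamma>0$.

## Appendix

*Proof of Lemma 3.1.* The coefficients of $Y$ are bounded by $C\langle Y\rangle$. Hence $\mathbb E_t\langle Y_r\rangle^2\le C_T\langle Y_t\rangle^2$ for $r\in[t,t+T]$. The process $Y_r-\Phi_{t,r}Y_t$ starts at zero and solves the linear equation with forcing terms $a,c,g$. Gronwall's inequality gives the first estimate in (3.1).

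Choose $c_0\in(0,1]$ with $|(I+L(e))y|\ge c_0|y|$ for all $e,y$, and put $\epsilon_0=c_0/2$. If $|g|\le\epsilon_0\langle y\rangle$, then
$$\langle(I+L(e))y+g\rangle\ge\tfrac12c_0\langle y\rangle.$$
The function $\varphi=\langle\cdot\rangle^{-1}$ satisfies $|\nabla\varphi|\le\varphi^2$ and $|\nabla^2\varphi|\le C\varphi^3$, uniformly in $K$. Since $\nu$ is finite, Itô's formula bounds the drift of $\varphi(Y)$ by $C\varphi(Y)$. This proves the second estimate.

Under the constant control, (A1) and (A2) show that for each $\epsilon$ the state is $(\epsilon,K)$-linear under $\bar{\mathbb P}$ for some $K$. For large $T$ we have $\mathbb E\|\Phi_T\|^p\le e^{aT}$. Hence
$$\bar{\mathbb E}_t|x_{t+T}|^p\le2e^{aT}|x_t|^p+2(C_T\epsilon^2)^{p/2}(K^p+|x_t|^p).$$
Taking $\epsilon$ small gives (3.2). ∎

*Proof of Lemma 3.2(i).* For integers $T\ge1$ and $r>0$, put
$$\pi(T,r)=\inf_{|y|=1}\mathbb P(|\Phi_Ty|\ge r).$$

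**Step 1.** We show that there is $c>0$ such that, for all $T$ and $r$,
$$\pi(T+n,cr)\ge c\,\mathbb P(\|\Phi_T\|\ge r).\tag{A.1}$$
Fix a unit vector $y$. Let $\mathcal V_j$ be the span of the supports of $y,\Phi_1y,\dots,\Phi_jy$. If $\mathcal V_{j+1}=\mathcal V_j$, this space is almost surely invariant under $\Phi_1$. So (A3) gives $\mathcal V_{n-1}=\mathbb R^n$. For every matrix $B$ of norm one, there is therefore $c_1>0$ with
$$\sum_{j=0}^{n-1}\mathbb P(|B\Phi_jy|>c_1)>c_1.$$
The left side is lower semicontinuous in $(B,y)$. By compactness, one $c_1$ works for all $(B,y)$. The matrix $\Phi_{j,j+T}$ is independent of $\Phi_j$ and has the law of $\Phi_T$, so
$$\sum_{j=0}^{n-1}\mathbb P(|\Phi_{T+j}y|\ge c_1r)\ge c_1\mathbb P(\|\Phi_T\|\ge r).$$
Choose $c_2>0$ with $\mathbb P(\|\Phi_i^{-1}\|\le1/c_2)\ge1/2$ for $1\le i\le n$. Each term on the left is then at most $2\mathbb P(|\Phi_{T+n}y|\ge c_1c_2r)$. This proves (A.1).

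**Step 2.** Let $\mathcal A$ be the set of $(v,H)\in\mathbb R\times[0,\infty)$ such that $\pi(T,e^{vT})\ge e^{-HT}$ for some $T$. Independence of increments gives
$$\pi(T+T',rr')\ge\pi(T,r)\pi(T',r').$$
Hence $\mathcal A$ is closed under rational convex combinations, and its closure is convex. We claim that
$$2\min\{sv,\rho\}-sH>\beta\quad\text{for some }(v,H)\in\mathcal A\text{ and }s\in(0,1).\tag{A.2}$$

Suppose not. By continuity, $2\min\{v,\rho\}-H\le\beta$ on the convex hull $\mathcal K$ of $\overline{\mathcal A}\cup\{0\}$. The convex set
$$\{(2v-H-\beta,\ 2\rho-H-\beta):(v,H)\in\mathcal K\}$$
then misses the open positive quadrant. Separating the two sets with weights $(p/2,1-p/2)$, we find $p\in[0,2]$ such that
$$pv-H\le\omega:=\beta-(2-p)\rho\qquad\text{on }\mathcal K.$$
Evaluating at the origin gives $\omega\ge0$.

If $p=0$, then $\beta\ge2\rho$. Letting $p\downarrow0$ in (2.2) shows that $2\rho\ge\chi(\rho)$, which contradicts $\beta<\chi(\rho)$.

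If $p>0$, the inequality on $\mathcal A$ says that $\pi(T,r)\le r^{-p}e^{\omega T}$ for all $T,r$. By (A.1),
$$\mathbb P(\|\Phi_T\|\ge r)\le Cr^{-p}e^{\omega T}.$$
Integrating the tail gives $\Lambda(q)\le\omega q/p$ for $0<q<p$. By continuity, $\Lambda(p)^+\le\omega$. Thus $\chi(\rho)\le\beta$, again a contradiction. This proves (A.2).

**Step 3.** By (A.2), we can choose $w>0$ satisfying (3.3). Take $v'<v$ and $H'>H$ so close to $v,H$ that (3.3) still holds. On $\{|Y_t|\ge K\}$, (3.1) gives
$$\mathbb P_t\big(|Y_{t+T}|\ge e^{v'T}|Y_t|\big)\ge e^{-HT}-\frac{2C_T\epsilon^2}{(e^{vT}-e^{v'T})^2}.$$
For small $\epsilon$ this is at least $e^{-H'T}$. Renaming $v',H'$ proves (i). ∎

*Proof of Lemma 3.2(ii).* We use the following classical result; see [8] and [3, Part A, Chapter III]. For products $\Phi_T$ of i.i.d. invertible matrices satisfying (A3) and $\mathbb E\log^+\|\Phi_1^{\pm1}\|<\infty$, the quantity $T^{-1}\mathbb E\log|\Phi_Ty|$ converges to $\lambda$ uniformly over unit vectors $y$.

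Choose $T$ with $\inf_{|y|=1}\mathbb E\log|\Phi_Ty|>vT$. As $\|\Phi_T^{\pm1}\|$ have all moments, Taylor expansion at $q=0$ gives $q\in(0,1/2]$ with
$$\sup_{|y|=1}\mathbb E|\Phi_Ty|^{-q}<e^{-qvT}.$$
On $\{|Y_t|\ge K/\epsilon\}$, put
$$R=\frac{\langle Y_{t+T}\rangle}{\langle Y_t\rangle},\qquad \Psi=\frac{|\Phi_{t,t+T}Y_t|}{|Y_t|}.$$
By (3.1), $R\ge(1+\epsilon^2)^{-1/2}\Psi-\zeta$ for some $\zeta\ge0$ with $\mathbb E_t\zeta^2\le C_T\epsilon^2$. Also $\Psi\ge\|\Phi_{t,t+T}^{-1}\|^{-1}$. For fixed $\eta\in(0,1)$, it follows that $\mathbb P_t(R<(1-\eta)\Psi)\to0$ as $\epsilon\to0$, uniformly in $Y,K,t$.

By the Cauchy–Schwarz inequality and the second estimate in (3.1),
$$\mathbb E_tR^{-q}\le(1-\eta)^{-q}\,\mathbb E_t\Psi^{-q}+C_T^{\,q}\,\mathbb P_t\big(R<(1-\eta)\Psi\big)^{1/2}.$$
Choosing first $\eta$ and then $\epsilon$ small proves (3.5). ∎

*Proof of Lemma 3.4.* Put
$$O_i=\sup_{r,r'\in I_i}|x_r-x_{r'}|,\qquad \zeta_i=1+\left|\frac{\tilde W_{s_i}-\tilde W_{s_{i-1}}}{\int_{I_i}\kappa_r\,dr}\right|^{1/\theta}.$$
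The argument of $\psi$ in $\hat x_i$ is a weighted average of $h(x_r,u_r)$ over $I_i$, plus the Gaussian vector appearing in $\zeta_i$.

**Step 1: the estimation error.** Injectivity and homogeneity give $|h_\infty(x)|\ge c|x|^\theta$. Since $|h_\infty(\psi(y))|\le2|y|$, we get $|\psi(y)|\le C|y|^{1/\theta}$. Hence
$$|\hat x_i|\le C\Big(\sup_{I_i}|x|+\zeta_i\Big).\tag{A.3}$$
We claim that for each $\eta>0$,
$$|\hat x_i-x_{s_i}|\le\eta|x_{s_i}|+C_\eta(O_i+\zeta_i).\tag{A.4}$$

The inverse of the restriction of $h_\infty$ to any compact set is uniformly continuous. By homogeneity, there is therefore $\eta'>0$ such that
$$|y-h_\infty(x)|\le\eta'|x|^\theta\quad\Longrightarrow\quad|\psi(y)-x|\le\eta|x|.$$
Suppose that $O_i+\zeta_i\le\eta''|x_{s_i}|$, so that in particular $|x_{s_i}|\ge1/\eta''$. For small $\eta''$, (H2) shows that the premise holds with $x=x_{s_i}$ and with $y$ the argument of $\psi$. This gives (A.4). If instead $O_i+\zeta_i>\eta''|x_{s_i}|$, then (A.4) follows from (A.3).

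**Step 2: the first interval.** The control on $I_1$ is constant, so
$$\bar{\mathbb E}_t\sup_{I_1}|x|^2\le CX^2,\qquad \bar{\mathbb E}_tO_1^2\le C\delta X^2,\tag{A.5}$$
with $C$ independent of $T$ and $\delta$.

Fix $w'\in(\rho,w)$. The Gaussian vectors above are independent of $\mathcal F_t$, and their coordinates have variance at most $\delta^{-1}e^{\alpha t'}$. Since $2\theta w'>\alpha$,
$$\max_i\bar{\mathbb E}_t\big[\zeta_i^2\mathbf 1_{\{\zeta_i>e^{w't}\}}\big]=o(1).\tag{A.6}$$
Here $o(1)$ denotes a deterministic quantity tending to zero as $t\to\infty$, with $T$ and $\delta$ fixed.

On $G^c$ we have $|x_{s_1}|\le e^{wt}+|\hat x_1-x_{s_1}|$. By (A.4)–(A.6), for large $t$,
$$\bar{\mathbb E}_t\big[|x_{s_1}|^2\mathbf 1_{G^c}\big]\le C(\eta^2+C_\eta^2\delta)X^2+C(1+C_\eta^2)e^{2wt}.$$
Together with (A.5), this proves (3.10) when first $\eta$ and then $\delta$ are small.

**Step 3: the feedback mode.** Write $\|Z\|_G=(\bar{\mathbb E}_t[|Z|^2\mathbf 1_G])^{1/2}$, and note that $G\in\mathcal F_{s_1}$. By (A.3), for large $t$ the event $G$ forces $\zeta_1>e^{w't}$ or $\sup_{I_1}|x|\ge ce^{wt}$. Thus (A.5) and (A.6) give $e^{2w't}\bar{\mathbb P}_t(G)\le o(1)X^2$. Using (A.6) again,
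$$\max_i\|\zeta_i\|_G\le o(1)X.\tag{A.7}$$

Define
$$Q=X+\Big\|\sup_{[t,t']}|x|\Big\|_G,\qquad E=\max_i\|\hat x_i-x_{s_i}\|_G,\qquad O=\max_i\|O_i\|_G.$$
These are finite, by (A.3) and induction over the finitely many intervals. Doob's inequality, the Lipschitz property of $F$, (A.4) and (A.7) give
$$O\le C\sqrt\delta\,(Q+E),\qquad E\le\eta Q+C_\eta\big(O+o(1)Q\big).$$
For each $\eta$, therefore, $E+O\le2\eta Q$ when $\delta$ is small and $t$ is large.

Let $x^F$ be the fully observed closed-loop state, started from $x_{s_1}$ at time $s_1$ and driven by $(W,\tilde W,N)$. On $G$, for $r\in(s_{i-1},s_i]$ with $i\ge2$,
$$|u_r-F(x_{r-})|\le C\big(|\hat x_{i-1}-x_{s_{i-1}}|+O_i\big).$$
By Gronwall's inequality,
$$\Big\|\sup_{[s_1,t']}|x-x^F|\Big\|_G\le C_T\eta Q,\qquad \Big\|\sup_{[s_1,t']}|x^F|\Big\|_G\le C_TX,$$
with $C_T$ independent of $\eta$ and $\delta$. Take $\eta$ small in terms of $T$. These bounds and (A.5) then give $Q\le C_TX$, after enlarging $C_T$, and $\|x_{t'}-x^F_{t'}\|_G\le X$.

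Finally, Definition 2.2 and (A.5) yield
$$\|x^F_{t'}\|_G^2\le C_Fe^{\gamma T}\,\bar{\mathbb E}_t(1+|x_{s_1}|^2)\le Ce^{\gamma T}X^2,$$
with $C$ independent of $T$. This proves (3.9). The bounds on $Q$ and $E$ give (3.11) on $G$, and the usual moment estimate for a constant control gives it on $G^c$. ∎

## References

[1] L. Arnold, A formula connecting sample and moment stability of linear stochastic systems. *SIAM J. Appl. Math.* 44 (1984), 793–802.

[2] M. Athans, R. Ku, S. Gershwin, The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty. *IEEE Trans. Automat. Control* 22 (1977), 491–495.

[3] P. Bougerol, J. Lacroix, *Products of Random Matrices with Applications to Schrödinger Operators*. Birkhäuser, 1985.

[4] R. W. Brockett, D. Liberzon, Quantized feedback stabilization of linear systems. *IEEE Trans. Automat. Control* 45 (2000), 1279–1289.

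[5] A. Dembo, O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[6] J. Ding, Y. Peres, G. Ranade, A. Zhai, When multiplicative noise stymies control. arXiv:1612.03239.

[7] D.-J. Feng, Lyapunov exponents for products of matrices and multifractal analysis. Part II: General matrices. *Israel J. Math.* 170 (2009), 355–394.

[8] H. Furstenberg, Y. Kifer, Random matrix products and measures on projective spaces. *Israel J. Math.* 46 (1983), 12–32.

[9] H. Jia, Y.-H. Ni, G. Wang, Stabilizing rate of stochastic linear systems with multiplicative noise. arXiv:2512.06349.

[10] V. Kostina, Y. Peres, G. Ranade, M. Sellke, Stabilizing a system with an unbounded random gain using only a finite number of bits. arXiv:1805.05535.

[11] M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, Sensing-limited control of noiseless linear systems under nonlinear observations. arXiv:2601.12782.

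[12] B. Maslowski, P. Veverka, Sufficient stochastic maximum principle for discounted control problem. *Appl. Math. Optim.* 70 (2014), 225–252.

[13] G. N. Nair, R. J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.* 43 (2004), 413–436.

[14] C. Orrieri, P. Veverka, Necessary stochastic maximum principle for dissipative systems on infinite time horizon. *ESAIM Control Optim. Calc. Var.* 23 (2017), 337–371.

[15] S. Peng, Y. Shi, Infinite horizon forward-backward stochastic differential equations. *Stochastic Process. Appl.* 85 (2000), 75–92.

[16] G. Ranade, A. Sahai, Control capacity. arXiv:1701.04187.

[17] A. Sahai, S. Mitter, The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link. Part I: Scalar systems. *IEEE Trans. Inform. Theory* 52 (2006), 3369–3395.

[18] Z. Yu, Infinite horizon jump-diffusion forward-backward stochastic differential equations and their application to backward linear-quadratic problems. *ESAIM Control Optim. Calc. Var.* 23 (2017), 1331–1359.

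[19] Y. Zheng, J. Shi, The maximum principle for discounted optimal control of partially observed forward-backward stochastic systems with jumps on infinite horizon. arXiv:2201.00314.
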